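\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Inst}{Inst}

\title{Clustering Stability in High Dimensions:\\ Resampling Chaos and the Number of Clusters}
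\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to choose the number of clusters is to cluster two subsamples and check whether the results agree. Classical theory says that this should fail: in fixed dimension, $k$-means is stable whenever its population optimum is unique, whether or not $k$ is correct. We prove that the method succeeds when the sample size and the dimension are proportional. For a well-separated mixture of $K$ Gaussians whose covariance has no dominant direction, and for any $k\ge K$, we show that: i) beyond the true classes, a near-optimal $k$-means clustering cannot be predicted from a random subsample containing any fixed fraction $\rho<1$ of the data; ii) the $\chi^2$ overlap between the clusterings of two subsamples is close to $K$, whereas the classical limit is $k$; iii) the largest stable $k$ is therefore the true number of clusters. These results follow from a general theorem on Gaussian optimization over low-rank matrices: if the near-optimizers favor no deterministic direction, they are chaotic under resampling. Its proof needs neither a formula for the optimal value nor a sign symmetry.
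\end{abstract}

\section{Introduction}

A clustering algorithm returns clusters whether or not the data contain any, and there are no labels against which to check them. The usual safeguard is \emph{stability}. One reruns the algorithm on subsamples and trusts only the structure that reappears \citep{levine,benhur,lange}. This idea underlies widely used rules for selecting the number of clusters, and new validation tools continue to be built on it \citep{carve,erica}.

Its theoretical standing is poor. For a fixed distribution and $n\to\infty$, an algorithm that minimizes a clustering objective is stable as soon as the population objective has a unique minimizer \citep{sober,bps}. Uniqueness has little to do with the number of clusters. A single, slightly elongated Gaussian has a perfectly stable split in two. Reconciling this theorem with the practical success of the method has been the central question on the subject; see the survey \citep{luxburg}.

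We study this question when the dimension $d$ is proportional to $n$. In this regime the $k$-means objective is a rugged random function, and a spurious split is selected by the noise in the sample rather than by the population. This alone does not make the split unstable, since two subsamples may share $99\%$ of their points and hence almost all of their noise. The sample mean of pure noise, for instance, points in nearly the same direction on both. We show that spurious $k$-means splits behave in the opposite way. They become asymptotically independent once any fixed fraction of the data is changed, and only the true classes survive.

\section{Setting \& motivation}
\label{sec:setting}

Let $T_1,\dots,T_K$ be a deterministic partition of $[n]$ into \emph{classes}. We observe
\begin{equation}
x_i=\mu_c+\Sigma^{1/2}z_i\quad (i\in T_c),\qquad z_i\overset{\text{i.i.d.}}{\sim}N(0,\Id_d).
\label{eq:model}
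\end{equation}
In matrix form, $X=U+E\in\R^{n\times d}$, where $U$ contains the means and $E=Z\Sigma^{1/2}$. We normalize $\|\Sigma\|_\op=1$, write $p=n+d$, and let $\Delta=\min_{c\ne c'}\|\mu_c-\mu_{c'}\|$. The case $K=1$ is pure noise, and there we set $\Delta=\infty$. We fit $k\ge K$ clusters, with $k$ fixed.

\begin{assumption}
\label{ass}
For fixed $\nu,\gamma>0$, every class has at least $\nu p$ points, and at least $\gamma p$ eigenvalues of $\Sigma$ are at least $1-s$, where $s=c_0\gamma/k^2$. Here $c_0\in(0,1/2]$ is an absolute constant, fixed in Lemma~\ref{lem:feature}.
\end{assumption}

The assumption forces $n$ and $d$ to be proportional. It also says that no small set of directions has much more variance than all the others. Examples are given in Section~\ref{sec:discussion}.

\subsection{What the algorithm returns}

For a partition $\sigma$ of $[n]$ into at most $k$ nonempty \emph{cells}, let $P_\sigma$ be the orthogonal projection onto the vectors that are constant on cells. Write $P_\star$ for the projection associated with the classes. The $k$-means objective is
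\[
\cost(\sigma)=\|X-P_\sigma X\|_F^2=\|X\|_F^2-\|P_\sigma X\|_F^2 .
\]
We call $\sigma$ \emph{$\delta$-optimal} if $\cost(\sigma)\le\min\cost+\delta n$. On pure noise the best between-cluster sum of squares is of order $n$, so this asks for a fraction $1-O(\delta)$ of it. The exact minimizer, which is the object of the classical theory, is always $\delta$-optimal.

An \emph{algorithm} is any measurable function of the data and of an independent seed $\xi$. Different runs may share the seed. A partition is \emph{$t$-pure} if each cell can be assigned a class so that at most $tn$ points, called \emph{strays}, lie in a cell assigned to a class other than their own.

\subsection{Resampling estimates}

Fix $\rho\in(0,1)$. Draw independent uniform subsets $I,I'\subset[n]$ of size $\lfloor\rho n\rfloor$, and cluster the corresponding rows $X_I$ and $X_{I'}$. Let $n_{ab}$ count the points of $J=I\cap I'$ that fall in cell $a$ of the first clustering and cell $b$ of the second. Let $n_{a\cdot}$ and $n_{\cdot b}$ be the marginal counts. We use two standard summaries.
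\begin{description}
\item[Matching instability:] the fraction of shared points on which the runs disagree,
\[
\Inst_k=1-\frac1{|J|}\max_{\pi}\sum_a n_{a\,\pi(a)},
\]
where $\pi$ ranges over permutations of $[k]$.
\item[$\chi^2$ overlap:] the index \citep{hubert}
\[
\widehat K_k=\sum_{a,b:\,n_{ab}>0}\frac{n_{ab}^2}{n_{a\cdot}\,n_{\cdot b}} .
\]
It equals $k$ for identical partitions into $k$ cells, and $1$ for independent ones.
\end{description}

\section{Contributions \& related work}

The reference results on the stability of optimal $k$-means are those of Ben-David, von Luxburg and P\'al \citep{sober} and Ben-David, P\'al and Simon \citep{bps}, which tie stability to uniqueness of the population optimum. Rakhlin and Caponnetto \citep{rakhlin} show that even with several optima, changing $o(\sqrt n)$ points has a vanishing effect. Shamir and Tishby \citep{shamir} show that the instability can remain informative after rescaling by $\sqrt n$. Positive results on selecting $k$ obtain instability from an exact symmetry of the clusters together with disjoint samples \citep{tw}, or from random initialization \citep{bubeck}. All of these works keep the dimension fixed. To our knowledge, the stability of optimal $k$-means in proportional dimension was unknown, even for isotropic noise.

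Our \textbf{main contributions} are the following.
\begin{itemize}
\item We determine the asymptotic agreement between near-optimal $k$-means clusterings of overlapping subsamples. They are independent within each class, so $\widehat K_k\approx K$ for every $k\ge K$. Stability therefore selects the number of clusters, also for covariances with a fixed spectral gap, where it fails in fixed dimension (Theorems~\ref{thm:predict} and~\ref{thm:stability}).
\item We prove a general criterion for chaos in Gaussian optimization over low-rank matrices (Theorem~\ref{thm:general}). It reduces chaos to a statement about a single copy of the data and a single deterministic vector.
\item The criterion comes from an induction that appears to be new. We lower the degree of a predictor by redrawing the part of the data that it reads, and we show that near-optimizers survive this operation.
\end{itemize}

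\paragraph{Further related work ---}
Sensitivity of an optimizer to a small perturbation of its input is known in spin glass theory as \emph{disorder chaos} \citep{chatterjee}. For ground states of mixed $p$-spin models it was proved in \citep{chl,eldan}, using the Parisi formula. Other proofs use spin-flip symmetries to remove low-order Fourier coefficients \citep{cks}. For the top eigenvector of a random matrix, the sharp resampling threshold comes from resolvent estimates \citep{blz}. These routes are not available here. We know of no Parisi formula for $k$-means, and its objective is not invariant under changing the sign of a data point.

We use two ideas from this literature. The first is that noise sensitivity amounts to vanishing low-degree weight \citep{bks}. The second is that the near-maximizers of a Gaussian process form a set of small Gaussian width \citep{dez}; we reprove the version we need.

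\section{Main technical results}

Given the shared points and the seed, two resampled clusterings are independent. Their agreement is thus controlled by the conditional mean of $P_\sigma$ given a subsample. In the Hoeffding decomposition of $P_\sigma$, this conditioning multiplies the squared norm of the terms involving $q$ rows by at most $\rho^q$. It is therefore enough to show that near-optimal solutions are uncorrelated with every sum of functions of a bounded number of rows. We first do this in a general setting.

\subsection{Low-rank Gaussian optimization}
\label{sec:general}

Fix $r\in\mathbb N$ and $b_0>0$, and let $Z\in\R^{n\times d}$ have i.i.d.\ standard Gaussian entries. A \emph{problem} is a compact set $\Theta$ of pairs $\theta=(Q_\theta,M_\theta)$, where $Q_\theta$ is an orthogonal projection on $\R^n$ and $M_\theta\in\R^{n\times d}$, such that
\begin{equation}
\operatorname{rank}Q_\theta\le r,\qquad Q_\theta M_\theta=M_\theta,\qquad \|M_\theta\|_F\le1,\qquad \max_i\|(M_\theta)_{i\cdot}\|\le b_0/\sqrt p .
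\label{eq:problem}
\end{equation}
The task is to maximize $\ip{Z}{M_\theta}$. With $m=\E\max_\theta\ip{Z}{M_\theta}$, the near-optimal set is
\[
\cN_\delta(Z)=\{\theta\in\Theta:\ip{Z}{M_\theta}\ge m-\delta\sqrt p\}.
\]
For $v=(a,b)\in\R^n\times\R^d=\R^p$, define the seminorms
\[
|v|_\theta=\big(\|Q_\theta a\|^2+\|M_\theta b\|^2\big)^{1/2},\qquad |v|_{\delta,Z}=\sup_{\theta\in\cN_\delta(Z)}|v|_\theta\le\|v\|,
\]
where an empty supremum is $0$. Given a family of problems and a class $\cV$ of functions $\R^{n\times d}\to\R^p$, let
\[
\omega(\cV,\delta)=\limsup_{p\to\infty}\ \sup\big\{\E|v(Z)|_{\delta,Z}:\ v\in\cV,\ \E\|v(Z)\|^2\le1\big\}.
\]
The supremum also runs over the problems in the family with $n+d=p$. We call $\cV$ \emph{negligible} if $\omega(\cV,\delta)\to0$ as $\delta\to0$.

Let $\cH_q$ be the class of sums of square-integrable functions that each depend on at most $q$ rows of $Z$. Thus $\cH_0$ consists of the deterministic vectors. A \emph{$\rho$-subsample} is a random set $I\subset[n]$, independent of the data and the seed, with $\Prb(S\subset I)\le\rho^{|S|}$ for all $S\subset[n]$.

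\begin{theorem}[No preferred direction implies chaos]
\label{thm:general}
Consider a family of problems for which $\cH_0$ is negligible.
\begin{itemize}
\item[(i)] The class $\cH_q$ is negligible for every $q$.
\item[(ii)] For all $\rho<1$ and $\varepsilon>0$ there are $\delta>0$ and $p_0$ with the following property. If $p\ge p_0$ and $\hat\theta=\hat\theta(Z,\xi)\in\Theta$ lies in $\cN_\delta(Z)$ with probability at least $1-\delta$, then every $\rho$-subsample $I$ satisfies
\[
\E\,\big\|\E[Q_{\hat\theta}\mid Z_I,I,\xi]\big\|_F^2\le\varepsilon .
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:general}. Its main step concerns polynomials. After decoupling, a polynomial of degree $q$ with values in $\R^p$ is linear in one Gaussian matrix, and so reads at most $p$ linear functionals of its $nd$ entries. Redrawing these functionals turns it into a polynomial of degree $q-1$ in the new data. The change in the data is the sum of a matrix of small operator norm and a matrix of bounded rank. The first cannot affect a low-rank objective. The second is aligned with polynomials of degree $q-1$, so by induction it does not affect the near-optimizers either.

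\subsection{$k$-means}

Suppose that $\sigma$ refines the classes. Then minimizing $\cost(\sigma)$ amounts to maximizing $\|(P_\sigma-P_\star)E\|_F$, which is a maximum of linear forms $\ip ZM$ over matrices of rank at most $k$. In Appendix~\ref{app:kmeans} we reduce to such partitions and verify the hypothesis of Theorem~\ref{thm:general}. This gives our two main results. Both concern model \eqref{eq:model} under Assumption~\ref{ass}, with $k,\nu,\gamma$ and $\rho\in(0,1)$ fixed.

\begin{theorem}[Only the classes are predictable]
\label{thm:predict}
There is $\beta>0$ such that for every $\varepsilon>0$ there are $\delta>0$, $\Delta_0$ and $n_0$ with the following property. Let $n\ge n_0$ and $\Delta\ge\Delta_0$, and let $\sigma=\sigma(X,\xi)$ be $\delta$-optimal with probability at least $1-\delta$. Then every $\rho$-subsample $I$ satisfies
\begin{equation}
\E\,\big\|\E[P_\sigma\mid X_I,I,\xi]-P_\star\big\|_F^2\le\varepsilon .
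\label{eq:predict}
\end{equation}
Moreover, with probability at least $1-\varepsilon$, the partition $\sigma$ is $\varepsilon$-pure and has $k$ cells, each of size at least $\beta n$.
\end{theorem}

\begin{theorem}[Stability recovers the number of clusters]
\label{thm:stability}
There is $c_\star>0$ such that for every $\varepsilon>0$ there are $\delta>0$, $\Delta_0$ and $n_0$ with the following property. Let $n\ge n_0$ and $\Delta\ge\Delta_0$. Suppose that each of the two runs in Section~\ref{sec:setting} is $\delta$-optimal for its own subsample with probability at least $1-\delta$. Then, with probability at least $1-\varepsilon$,
\[
|\widehat K_k-K|\le\varepsilon,\qquad \Inst_k\le\varepsilon\ \text{ if }k=K,\qquad \Inst_k\ge c_\star\ \text{ if }k>K .
\]
\end{theorem}

In particular, for exact $k$-means, $\widehat K_k\to K$ in probability if $K=1$ or if $\Delta\to\infty$ at any rate.

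\section{Discussion and main findings}
\label{sec:discussion}

\paragraph{Selecting the number of clusters --}
Let $k_{\max}\ge K$, and suppose that Assumption~\ref{ass} holds for $k_{\max}$. It then holds for all smaller $k$. By Theorem~\ref{thm:stability} and a union bound, the largest $k\le k_{\max}$ whose instability is below a small fixed threshold is $K$, with probability as close to one as desired. The $\chi^2$ overlap needs no threshold: one runs $k_{\max}$-means twice and rounds $\widehat K_{k_{\max}}$. The required separation $\Delta_0$ does not grow with $n$, although the noise in a single point has norm of order $\sqrt n$.

\paragraph{Fixed versus proportional dimension --}
Take $K=1$, $k=2$ and $\Sigma=(1-s)\Id+s\,vv^\top$, with $v$ a unit vector. In every dimension, the unique optimal population split is by the sign of $\ip{x-\mu_1}{v}$ \citep{flury}. For fixed $d$ and $n\to\infty$, consistency of $k$-means \citep{pollard} gives $\widehat K_2\to2$, so stability certifies a cluster that does not exist. If instead $n/d\to\alpha\in(0,\infty)$ and $s>0$ is a small enough constant, Theorem~\ref{thm:stability} gives $\widehat K_2\to1$.

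\paragraph{Covariances --}
For proportional $n$ and $d$, Assumption~\ref{ass} covers isotropic noise and the weakly spiked example above. It also covers the Toeplitz covariance of any stationary process with a continuously differentiable spectral density, such as an AR(1) process. Indeed, the derivative of the density vanishes at its maximum. By Szeg\H{o}'s theorem, the limiting fraction of eigenvalues above $1-s$ is therefore much larger than $s$ as $s\to0$.

\paragraph{Scope --}
Some form of near-optimality is necessary, since splitting by the sign of the first coordinate is perfectly stable. Our theorems say nothing about runs of Lloyd's algorithm that stop far from the optimum. Also, $K$ could be read off the spectrum of $X$ at the separations we consider. Our purpose is to determine what the stability method does, and we make no claim that it is the best estimator of $K$.

\section{Conclusion \& Perspectives}

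In proportional dimension, and under Assumption~\ref{ass}, the only reproducible part of a near-optimal $k$-means clustering of a well-separated mixture is the true partition. This justifies stability-based model selection in a regime that the classical negative results do not reach.

Several questions remain. Our proof gives no useful rate, so it does not say how few points must be changed before chaos sets in. We have not located the spike strength at which spurious splits become stable. We have also not treated moderate separations or non-Gaussian noise.

\appendix

\section{Derivation of the results for low-rank Gaussian optimization}
\label{app:general}

This appendix proves Theorem~\ref{thm:general}. Throughout, ``w.h.p.'' means with probability tending to one as $p\to\infty$. All $o(1)$ terms are uniform over the problems and functions considered. We use that $\|Z\|_\op\le2\sqrt p$ w.h.p., that $\E\|Z\|_\op^2=O(p)$, and that
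\begin{equation}
|\ip WM|\le\sqrt r\,\|W\|_\op\|M\|_F\qquad\text{whenever }\operatorname{rank}M\le r .
\label{eq:rank}
\end{equation}

\subsection{Three elementary facts}

\paragraph{(F1) Extra randomness.}
Let $\cV$ be a linear class and let $\xi$ be independent of $Z$. If $v(\cdot,\xi)\in\cV$ almost surely, then conditioning on $\xi$ gives
\[
\E|v|_{\delta,Z}\le(\omega(\cV,\delta)+o(1))\,(\E\|v\|^2)^{1/2}.
\]
For any finite number of such functions $v_j$,
\begin{equation}
\E\sup_{\theta\in\cN_\delta(Z)}\Big(\sum_j|v_j|_\theta^2\Big)^{1/2}\le2\,(\omega(\cV,\delta)+o(1))\Big(\sum_j\E\|v_j\|^2\Big)^{1/2}.
\label{eq:many}
\end{equation}
To see this, apply the first bound to $\sum_j\zeta_jv_j$, where the $\zeta_j$ are independent standard Gaussians. Then use $\E\|g\|\ge\sqrt{2/\pi}\,(\E\|g\|^2)^{1/2}$, which holds for every centered Gaussian vector $g$.

\paragraph{(F2) Monotonicity.}
The expected seminorm of a centered Gaussian vector is nondecreasing in its covariance. This follows by adding an independent Gaussian vector and applying Jensen's inequality.

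\paragraph{(F3) Changing the data.}
Let $(Z,\tilde Z,u)$ have any joint law with $\E\|u\|^2\le1$, and put
\[
D=\sup_{\theta\in\cN_\delta(Z)}|\ip{Z-\tilde Z}{M_\theta}| .
\]
If $\delta\le\delta'/2$ and $D\le\delta'\sqrt p/2$, then $\cN_\delta(Z)\subset\cN_{\delta'}(\tilde Z)$. Hence for $\delta\le\delta'/2$, the Cauchy--Schwarz and Markov inequalities give
\[
\E|u|_{\delta,Z}\le\E|u|_{\delta',\tilde Z}+\Big(\frac{2\,\E D}{\delta'\sqrt p}\Big)^{1/2}.
\]

\subsection{Polynomials}

Let $\cP_q$ be the class of $\R^p$-valued polynomials of degree at most $q$ in the entries of $Z$.

\begin{proposition}
\label{prop:poly}
If $\cP_0=\cH_0$ is negligible, then so is $\cP_q$ for every $q$.
\end{proposition}

\begin{proof}
Assume that $\cP_{q-1}$ is negligible, and write $\omega(\delta)=\omega(\cP_{q-1},\delta)$. By the triangle inequality it suffices to treat $v$ whose coordinates have Hermite degree exactly $q$, with $\E\|v\|^2=1$.

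\emph{Step 1: decoupling.}
Write $Z=(Y+G)/\sqrt2$, where $Y$ and $G$ are independent standard Gaussian matrices. Let $L=q^{-1/2}\nabla v(Y)$, viewed as a linear map from $\R^{n\times d}$ to $\R^p$. Denote its rows by $L_1,\dots,L_p\in\R^{n\times d}$, so that $\sum_l\E\|L_l\|_F^2=1$.

The entries of $\nabla v$ have Hermite degree $q-1$. For every scalar polynomial $w$, Gaussian integration by parts gives
\[
\E[w(Z)\ip{\nabla v_l(Y)}G]=2^{-1/2}\,\E\ip{\nabla w(Z)}{\nabla v_l(Y)}=q\,2^{-q/2}\,\E[w(Z)v_l(Z)] .
\]
Thus $\E[LG\mid Z]=\sqrt q\,2^{-q/2}v(Z)$. By Jensen's inequality, it suffices to bound $\E|LG|_{\delta,Z}$.

The matrix $Y-G$ is independent of $Z$. Given this matrix, the entries of $L$ are polynomials of degree at most $q-1$ in $Z$. So (F1) applies to them.

\emph{Step 2: redrawing what $L$ reads.}
Fix $\varepsilon>0$. Let $H_j\in\R^{n\times d}$ be orthonormal right singular vectors of $L$ for the singular values that are at least $\varepsilon/\sqrt p$. There are at most $p$ of them. Let $\Pi$ be the projection onto their span, which depends only on $Y$. Take a third independent standard Gaussian matrix $G'$ and set
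\[
\tilde G=G-\Pi(G-G'),\qquad G^*=G'+\Pi(G-G'),\qquad \tilde Z=(Y+\tilde G)/\sqrt2 .
\]
Given $Y$, this exchanges the $\Pi$-components of $G$ and $G'$. Hence $Y,\tilde G,G^*$ are again independent standard Gaussian matrices.

Given $(G^*,Y-\tilde G)$, which is independent of $\tilde Z$, the vector $LG^*$ is a polynomial of degree at most $q-1$ in $\tilde Z$. Also, $LG-LG^*=L(\Id-\Pi)(G-G')$ has second moment at most $2\varepsilon^2$, because $L$ has at most $p$ nonzero singular values. By (F1) and (F3), for $\delta\le\delta'/2$,
\begin{equation}
\E|LG|_{\delta,Z}\le2\varepsilon+\omega(\delta')+\Big(\frac{2\,\E D}{\delta'\sqrt p}\Big)^{1/2}+o(1).
\label{eq:step2}
\end{equation}

\emph{Step 3: near-optimizers survive the redrawing.}
Given $Y$, we have $W:=Z-\tilde Z=\sum_j\zeta_jH_j$ with independent standard Gaussians $\zeta_j$. The matrices
\[
A=\sum_jH_jH_j^\top,\qquad B=\sum_jH_j^\top H_j
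\]
have trace at most $p$. Fix $t>0$, and let $R$ and $S$ be the spectral projections of $A$ and $B$ for the eigenvalues above $tp$. With $W'=(\Id-R)W(\Id-S)$,
\[
\ip WM=\ip W{RM}+\ip W{(\Id-R)MS}+\ip{W'}M .
\]
By \eqref{eq:rank}, it follows that
\begin{equation}
D\le\|W\|_F\,\Xi+\sqrt r\,\|W'\|_\op,\qquad \Xi=\sup_{\theta\in\cN_\delta(Z)}\big(\|RM_\theta\|_F+\|M_\theta S\|_F\big)\le2 .
\label{eq:D}
\end{equation}

We bound $\Xi$ using the induction hypothesis. The singular value decomposition of $L$ gives $\sum_lL_lL_l^\top\succeq(\varepsilon^2/p)A\succeq\varepsilon^2tR$. In the same way, $\sum_lL_l^\top L_l\succeq\varepsilon^2tS$. Using \eqref{eq:problem},
\[
\|RM_\theta\|_F^2\le\frac1{\varepsilon^2t}\sum_l\|Q_\theta L_l\|_F^2,\qquad \|M_\theta S\|_F^2\le\frac1{\varepsilon^2t}\sum_l\|M_\theta L_l^\top\|_F^2 .
\]
Apply \eqref{eq:many} to the columns of all the $L_l$, and then to their rows. This gives $\E\Xi\le4\omega(\delta)/(\varepsilon\sqrt t)+o(1)$.

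We bound $W'$ by a fourth moment. Let $H_j'=(\Id-R)H_j(\Id-S)$, and define $A',B'$ from the $H_j'$ as above. Then $A'\preceq(\Id-R)A(\Id-R)$ and $B'\preceq(\Id-S)B(\Id-S)$. So both have norm at most $tp$ and trace at most $p$. By Wick's formula,
\[
\E\|W'\|_\op^4\le\E\tr\big[(W'W'^\top)^2\big]=\tr A'^2+\tr B'^2+\sum_{i,j}\tr\big[(H_i'H_j'^\top)^2\big]\le3tp^2 .
\]
Here the last sum is at most $\sum_{i,j}\|H_i'H_j'^\top\|_F^2=\tr B'^2$.

Since $\E\|W\|_F^2\le p$ and $\E\Xi^2\le2\E\Xi$, inequality \eqref{eq:D} yields
\[
\frac{\E D}{\sqrt p}\le\Big(\frac{8\,\omega(\delta)}{\varepsilon\sqrt t}\Big)^{1/2}+\sqrt r\,(3t)^{1/4}+o(1).
\]
Insert this into \eqref{eq:step2}. The resulting bound does not depend on $v$. Let $p\to\infty$, then $\delta\to0$, then $t\to0$, and finally $\varepsilon,\delta'\to0$.
\end{proof}

\subsection{Functions of few rows}

A function of a single row can have arbitrarily high Hermite degree, so Proposition~\ref{prop:poly} does not cover $\cH_q$. The next lemma will control the high-degree part.

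\begin{lemma}
\label{lem:mult}
Assume that $\cH_{q-1}$ is negligible. Let $B\subset[n]$. For $i\in B$, let $f_i(z_i)=f_i(z_i;Z_{B^c})\in\R^p$ satisfy $f_i(z;\cdot)\in\cH_{q-1}$ for almost every $z$, and suppose that $\sum_i\E\|f_i(z_i)\|^2\le1$. Let the $\zeta_i$ be independent standard Gaussians, independent of $Z$. Then
\[
\E\Big|\sum_{i\in B}\zeta_if_i(z_i)\Big|_{\delta,Z}\le\chi(\delta)+o(1),
\]
where $\chi$ does not depend on $B$ or on the $f_i$, and $\chi(\delta)\to0$ as $\delta\to0$.
\end{lemma}

\begin{proof}
Write $\omega(\delta)=\omega(\cH_{q-1},\delta)$, and let $\E_B$ and $\Prb_B$ be conditional on $Z_{B^c}$. Put
\[
\Omega=\sum_i\E_B[f_i(z_i)f_i(z_i)^\top],\qquad \bar f_i=\Omega^{-1/2}f_i ,
\]
with the inverse taken on the range of $\Omega$. This range contains each $f_i(z_i)$ almost surely. For $\Lambda>0$ let $A_i=\{z:\|\bar f_i(z)\|^2>\Lambda\}$. Since $\sum_i\E_B\|\bar f_i(z_i)\|^2\le p$, we have $\sum_i\Prb_B(z_i\in A_i)\le p/\Lambda$. Split the sum as $u_0+u_1$, where $u_1$ collects the terms with $z_i\in A_i$.

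\emph{The light terms.}
Let $V_i=\bar f_i(z_i)\bar f_i(z_i)^\top\one\{z_i\notin A_i\}$ and $V=\sum_iV_i$. By conditional independence,
\[
\E_BV^2\preceq(\E_BV)^2+\sum_i\E_BV_i^2\preceq(1+\Lambda)\Id .
\]
Given $Z$, the vector $u_0$ is centered Gaussian. For every $t>0$ its covariance satisfies
\[
\Omega^{1/2}V\Omega^{1/2}\preceq t\,\Omega+t^{-1}\Omega^{1/2}V^2\Omega^{1/2}.
\]
The last matrix has expected trace at most $(1+\Lambda)/t$.

Let $(h_l)$ be an orthonormal basis of $L^2$ of the standard Gaussian measure on $\R^d$. With independent standard Gaussians $\zeta_{il}$, the vector $\sum_{i,l}\zeta_{il}\,\E_B[f_i(z_i)h_l(z_i)]$ has law $N(0,\Omega)$ given $Z$. For fixed $(\zeta_{il})$ its partial sums lie in $\cH_{q-1}$, and they converge in $L^2$. By (F1) and (F2),
\begin{equation}
\E|u_0|_{\delta,Z}\le\sqrt t\,\omega(\delta)+\sqrt{(1+\Lambda)/t}+o(1).
\label{eq:light}
\end{equation}

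\emph{The heavy terms.}
We generate the rows in $B$ as follows. Given $Z_{B^c}$, draw independent standard Gaussian vectors $z_i^*$ and $\tilde z_i$.
\begin{itemize}
\item If $z_i^*\in A_i$, set $z_i=z_i^*$.
\item If neither $z_i^*$ nor $\tilde z_i$ is in $A_i$, set $z_i=\tilde z_i$.
\item Otherwise, draw $z_i$ from the standard Gaussian law conditioned on $A_i^c$.
\end{itemize}
The $z_i$ are independent standard Gaussian vectors, and $u_1=\sum_i\zeta_if_i(z_i^*)\one\{z_i^*\in A_i\}$.

Let $\tilde Z$ have rows $\tilde z_i$ in $B$ and agree with $Z$ elsewhere. It is a standard Gaussian matrix independent of $(z_i^*,\zeta_i)_i$. By (F2) and then (F1),
\[
\E|u_1|_{\delta',\tilde Z}\le\E\Big|\sum_i\zeta_if_i(z_i^*)\Big|_{\delta',\tilde Z}\le\omega(\delta')+o(1).
\]
The number $n_1$ of rows in which $Z$ and $\tilde Z$ differ has mean at most $2p/\Lambda$. Apply \eqref{eq:rank} to these rows of $M_\theta$, and use the row bound in \eqref{eq:problem}. This gives
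\[
D\le\sqrt r\,\big(\|Z\|_\op+\|\tilde Z\|_\op\big)\,b_0\sqrt{n_1/p},
\]
so $\E D\le C\sqrt{p/\Lambda}$ with $C=C(r,b_0)$. By (F3), for $\delta\le\delta'/2$,
\begin{equation}
\E|u_1|_{\delta,Z}\le\omega(\delta')+\Big(\frac{2C}{\delta'\sqrt\Lambda}\Big)^{1/2}+o(1).
\label{eq:heavy}
\end{equation}
Add \eqref{eq:light} and \eqref{eq:heavy}. Then let $p\to\infty$, $\delta\to0$, $t\to\infty$, $\Lambda\to\infty$ and $\delta'\to0$, in this order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(i)]
Assume that $\cH_{q-1}$ is negligible. It suffices to treat $v=\sum_{|S|=q}v_S$, where the $v_S$ are the orthogonal terms of the Hoeffding decomposition and $\E\|v\|^2\le1$.

Assign each row independently and uniformly to one of $q$ blocks $B_1,\dots,B_q$. Keep only the terms $v_S$ for which $S$ meets every block. The average of the resulting function over the assignment is $(q!/q^q)\,v$. By Jensen's inequality, we may therefore assume that the blocks are fixed and that every $S$ with $v_S\ne0$ has one row in each block. For each $j$ we then have $v=\sum_{i\in B_j}f_i(z_i)$, where the functions $f_i=\sum_{S\ni i}v_S$ satisfy the hypotheses of Lemma~\ref{lem:mult}.

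Fix $h\in(0,1)$. With independent standard Gaussian matrices $Y,G,G'$, write
\[
Z=\sqrt{1-h}\,Y+\sqrt h\,G,\qquad Z'=\sqrt{1-h}\,Y+\sqrt h\,G',\qquad v_h=\E[v(Z')\mid Z].
\]
Passing from $v$ to $v_h$ multiplies the Hermite component of degree $l$ by $(1-h)^l$. Hence, for every $l$,
\begin{equation}
\E|v_h|_{\delta,Z}\le\omega(\cP_l,\delta)+(1-h)^l+o(1).
\label{eq:smooth}
\end{equation}

Put $h'=3\sqrt{rh}$ and take $\delta\le h'$. The entries of $Z-Y$ are i.i.d.\ with variance at most $2h$. So by \eqref{eq:rank}, w.h.p.
\[
\cN_\delta(Z)\subset\cN_{2h'}(Y)\subset\cN_{3h'}(Z).
\]
Let $Z^{(j)}$ take its first $j$ blocks from $Z'$ and the others from $Z$. By Jensen's inequality and telescoping,
\[
\E|v-v_h|_{\delta,Z}\le\sum_{j=1}^q\E\big|v(Z^{(j-1)})-v(Z^{(j)})\big|_{2h',Y}+o(1).
\]
The $j$-th difference equals $\sum_{i\in B_j}(f_i(z_i)-f_i(z_i'))$. Given $Y$ and the rows outside $B_j$, its terms are independent and symmetric. We insert random signs, apply the triangle inequality, and replace the signs by Gaussians at the cost of a factor $\sqrt{\pi/2}$. Since $(Y,Z^{(j-1)})$ has the law of $(Y,Z)$, the $j$-th expectation is at most
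\[
3\,\E\Big|\sum_{i\in B_j}\zeta_if_i(z_i)\Big|_{2h',Y}\le3\,\E\Big|\sum_{i\in B_j}\zeta_if_i(z_i)\Big|_{3h',Z}+o(1)\le3\chi(3h')+o(1).
\]
Together with \eqref{eq:smooth}, this gives
\[
\E|v|_{\delta,Z}\le\omega(\cP_l,\delta)+(1-h)^l+3q\,\chi(3h')+o(1).
\]
Let $p\to\infty$, then $\delta\to0$ using Proposition~\ref{prop:poly}, then $l\to\infty$, and finally $h\to0$.
\end{proof}

\subsection{Chaos}

\begin{proof}[Proof of Theorem~\ref{thm:general}(ii)]
Let $Q=Q_{\hat\theta}$. For fixed $\xi$, let $Q=\sum_SQ_S$ be its Hoeffding decomposition, and put $Q_{\le q}=\sum_{|S|\le q}Q_S$. The columns of $Q_{\le q}$ lie in $\cH_q$, and $\E\|Q_{\le q}\|_F^2\le r$. Since $Q$ is a projection of rank at most $r$,
\[
\E\|Q_{\le q}\|_F^2=\E\ip Q{Q_{\le q}}\le\sqrt r\,\E\|QQ_{\le q}\|_F\le r\big(2\omega(\cH_q,\delta)+\sqrt\delta+o(1)\big).
\]
The last step uses \eqref{eq:many} on the event $\hat\theta\in\cN_\delta(Z)$, and Cauchy--Schwarz on its complement. Finally, $\E[Q\mid Z_I,I,\xi]=\sum_{S\subset I}Q_S$, so
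\[
\E\big\|\E[Q\mid Z_I,I,\xi]\big\|_F^2=\sum_S\Prb(S\subset I)\,\E\|Q_S\|_F^2\le\E\|Q_{\le q}\|_F^2+r\rho^q .
\]
Choose $q$ large, then $\delta$ small using part (i), and then $p$ large.
\end{proof}

\section{Derivation of the results for $k$-means}
\label{app:kmeans}

In this appendix, $c$ and $C$ are positive constants that depend only on $k,\nu,\gamma$ unless stated otherwise. We have $\nu p\le n\le p$. Let $e_i$ be the rows of $E$, and let $\bar e_S$ be their average over a set $S$. Define the \emph{gain} of a cell and of a partition by
\[
g(S)=|S|\,\|\bar e_S\|^2,\qquad g(\sigma)=\sum_{S\in\sigma}g(S)=\|P_\sigma E\|_F^2 .
\]
Let $g_\star$ be the largest gain of a partition that refines the classes and has at most $k$ cells.

\subsection{Estimates on the noise}

Let $\Pi_\mu$ be the projection onto the span of the means, and put $\psi(t)=\sqrt{t\log(e/t)}$ for $t\in[0,1]$, with $\psi(0)=0$.

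\begin{lemma}
\label{lem:noise}
There is a constant $\kappa>0$ such that w.h.p.\ $\|E\|_\op\le\|Z\|_\op\le C\sqrt n$ and the following hold.
\begin{itemize}
\item[(a)] For all $t\in(0,1]$ and all nonempty $S$ with $|S|\le tn$,
\[
g(S)\le\tr\Sigma+C\psi(t)\,n,\qquad \|E_S\Pi_\mu\|_F\le C\psi(t)\sqrt n .
\]
\item[(b)] Every $S$ with $|S|\ge n/k$ can be split into two cells with $g(S_+)+g(S_-)\ge g(S)+\tr\Sigma+\kappa n$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Both $\sqrt{g(S)}$ and $\|E_S\Pi_\mu\|_F$ are $1$-Lipschitz in $Z$. Their means are at most $\sqrt{\tr\Sigma}$ and $\sqrt{K|S|}$. By Gaussian concentration and a union bound, w.h.p.\ neither exceeds its mean by more than $3\sqrt{|S|\log(en/|S|)}$, for any $S$. Since $\tr\Sigma\le Cn$, this gives (a).

(b) Fix $S$ and let $q=\lfloor|S|/4\rfloor$. Pair its first $4q$ points in order. The differences $(e_i-e_{i'})/\sqrt2$ within pairs are $2q$ independent $N(0,\Sigma)$ vectors. Call them $w_1,\dots,w_q$ and $w_1',\dots,w_q'$. They are the rows of $W=G\Sigma^{1/2}$ and $W'=G'\Sigma^{1/2}$, where $G,G'$ are independent standard Gaussian matrices of operator norm at most $\|Z\|_\op$.

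Assumption~\ref{ass} gives $\tr\Sigma^2\ge cn$. By Gaussian concentration, $\|G'\Sigma\|_F\ge cn$ except with probability $e^{-cn^2}$. Given $G'$, the quantity $\|W'W^\top\|_F=\|G'\Sigma G^\top\|_F$ is $\|G'\|_\op$-Lipschitz in $G$ and has second moment $q\|G'\Sigma\|_F^2$. Hence
\[
\Prb\big(\|W'W^\top\|_F\le cn^{3/2},\ \|Z\|_\op\le C\sqrt n\big)\le2e^{-cn^2}.
\]
A union bound over the $2^n$ sets shows that w.h.p., for every $S$,
\[
\sum_j\|W'w_j\|\ge\frac{\|W'W^\top\|_F^2}{\max_j\|W'w_j\|}\ge cn^2 .
\]
Also, w.h.p.\ $\|e_i-e_{i'}\|^2/2\ge\tr\Sigma-o(n)$ for all $i\ne i'$.

Now draw uniform independent signs $b_l$ and put $x=\sum_lb_lw_l'$. Given $x$, draw independent signs $a_j$ with means $\lambda\,\mathrm{sign}\ip{w_j}x$, where $\lambda\in(0,1)$. Khintchine's inequality gives $\E_b|\ip{w_j}x|\ge\|W'w_j\|/\sqrt2$. Therefore
\begin{align*}
\frac1{2q}\,\E_{a,b}\Big\|\sum_ja_jw_j+x\Big\|^2&\ge\frac1{2q}\Big((1-\lambda^2)\sum_j\|w_j\|^2+\sum_l\|w_l'\|^2+\sqrt2\,\lambda\sum_j\|W'w_j\|\Big)\\
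&\ge\tr\Sigma+(c\lambda-C\lambda^2-o(1))\,n .
\end{align*}
For a small constant $\lambda$, this is at least $\tr\Sigma+2\kappa n$ with $\kappa>0$. So some balanced sign vector $u$ on the $4q$ points has $\|E^\top u\|^2/\|u\|^2\ge\tr\Sigma+2\kappa n$.

Split $S$ according to $u$, placing the at most three remaining points arbitrarily. The gain increases by $\|E^\top\hat u\|^2$, where $\hat u$ is the unit vector in the span of $\one_{S_+}$ and $\one_{S_-}$ that is orthogonal to $\one_S$. Up to sign, $\hat u$ is within $O(n^{-1/2})$ of $u/\|u\|$. The resulting error is $O(\sqrt n)$, which proves (b).
\end{proof}

\subsection{Geometry of near-optimal partitions}

The next two lemmas are deterministic on the event of Lemma~\ref{lem:noise}. A singleton cell has gain of order $n$, so tiny cells have to be ruled out.

\begin{lemma}
\label{lem:geometry}
There are constants $\beta,t_0>0$ with the following property. Let $\sigma$ have at most $k$ cells, be $t$-pure with $t\le t_0$, and satisfy $g(\sigma)\ge g_\star-\kappa n/2$.
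\begin{itemize}
\item[(a)] The partition $\sigma$ has $k$ cells, each of size at least $2\beta n$.
\item[(b)] Let $\cT$ be the set of partitions that refine the classes and have $k$ cells, each of size at least $\beta n$. There is $\bar\sigma\in\cT$ with $\|P_\sigma-P_{\bar\sigma}\|_F\le C\sqrt t$.
\item[(c)] If $\sigma$ refines the classes, then distinct cells $S,S'$ in the same class satisfy $\|\Sigma^{1/2}(\bar e_S-\bar e_{S'})\|\ge c$.
\end{itemize}
\end{lemma}

\begin{proof}
Call a cell \emph{large} if it has at least $2\beta n$ points, and \emph{small} otherwise. Let $k-j$ be the number of large cells, so there are at most $j$ small ones. Call a point \emph{displaced} if it is a stray or lies in a small cell. For small $\beta$ and $t\le\beta$, there are at most $(t+2k\beta)n\le\nu n/2$ displaced points. Each class therefore has a large cell, its \emph{host}, that contains at least $\nu n/(2k)$ of its non-displaced points.

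Move every displaced point to the host of its class. The result $\bar\sigma$ refines the classes and has $k-j$ cells. If $|S\triangle S'|\le x|S|$, the normalized indicators of $S$ and $S'$ are within $2\sqrt x$ of each other, and so $|g(S)-g(S')|\le C\sqrt x\,n$. Here $x\le C\beta$ for hosts, and $x\le t/\beta$ for the other large cells. By Lemma~\ref{lem:noise}(a) applied to the small cells,
\[
g(\bar\sigma)\ge g(\sigma)-j\tr\Sigma-C\big(\psi(2\beta)+\sqrt{t/\beta}\big)n ,
\]
with $C$ independent of $\beta$ and $t$. Choose $\beta$, and then $t_0$, so that the last term is less than $\kappa n/2$.

Now split the largest cell $j$ times using Lemma~\ref{lem:noise}(b). This gives $g_\star>g(\sigma)+(j-\tfrac12)\kappa n$, so $j=0$, which is (a). It follows that only strays were moved, which gives (b).

For (c), put $x=\bar e_S-\bar e_{S'}$. Merging $S$ and $S'$ lowers the gain by at most $n\|x\|^2/4$. Splitting the largest cell afterwards raises it by at least $\kappa n$. Hence $\|x\|^2\ge2\kappa$. With $u=\one_S/|S|-\one_{S'}/|S'|$, we have $x=\Sigma^{1/2}Z^\top u$ and $\|Z^\top u\|\le C$. So $\|x\|^2=\ip{Z^\top u}{\Sigma^{1/2}x}\le C\|\Sigma^{1/2}x\|$.
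\end{proof}

\begin{lemma}
\label{lem:signal}
Let $\delta\le1$ and let $\Delta$ be large enough. Every $\delta$-optimal $\sigma$ is $t$-pure with $t=C/\Delta^2$, and
\[
g(\sigma)\ge g_\star-(\delta+\eta(\Delta))\,n ,
\]
where $\eta$ is a deterministic function with $\eta(\Delta)\to0=\eta(\infty)$ as $\Delta\to\infty$.
\end{lemma}

\begin{proof}
Let $R=(\Id-P_\sigma)U$, which has rank at most $K$. Then
\[
\|P_\sigma X\|_F^2=\|U\|_F^2+2\ip UE-\|R\|_F^2-2\ip RE+g(\sigma).
\]
For partitions that refine the classes, $R=0$. So $\delta$-optimality implies
\begin{equation}
\|R\|_F^2+2\ip RE+g_\star\le g(\sigma)+\delta n .
\label{eq:signal}
\end{equation}
If $K=1$, then $R=0$ and we are done. In general $g(\sigma)\le Cn$ and $|\ip RE|\le C\sqrt n\,\|R\|_F$, so \eqref{eq:signal} gives $\|R\|_F\le C\sqrt n$.

Assign to each cell the class whose mean is closest to the average of the rows of $U$ in that cell. Each stray has $\|R_{i\cdot}\|\ge\Delta/2$. Thus there are at most $tn$ strays, with $t=C/\Delta^2$.

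Let $S_0$ consist of the strays and the points in cells of size at most $\sqrt t\,n$. Then $|S_0|\le(k+1)\sqrt t\,n$. In any other cell, the $n'\ge\sqrt t\,n/2$ points that are not strays share a common row $x$ of $R$. The rows of $R$ sum to zero over the cell, so $n'\|x\|\le\sqrt{tn}\,\|R\|_F$. This gives $n'\|x\|^2\le2\sqrt t\,\|R\|_F^2$. Since $R=R\Pi_\mu$,
\[
|\ip RE|\le\|R\|_F\|E_{S_0}\Pi_\mu\|_F+(2k\sqrt t)^{1/2}\|R\|_F\|E\Pi_\mu\|_F\le C\big(\psi((k+1)\sqrt t)+t^{1/4}\big)n ,
\]
by Lemma~\ref{lem:noise}(a). Insert this into \eqref{eq:signal}.
\end{proof}

\subsection{No preferred direction}

Assume $k>K$. For $\tau\in\cT$ let $Q_\tau=P_\tau-P_\star$, and define
\begin{equation}
\Theta=\big\{(Q_\tau,\,N\Sigma^{1/2}):\ \tau\in\cT,\ N=Q_\tau N,\ \|N\|_F\le1\big\}.
\label{eq:theta}
\end{equation}
The rows of $N$ are constant on cells of size at least $\beta n$. So \eqref{eq:problem} holds with $r=k$ and $b_0=(\beta\nu)^{-1/2}$. The optimal value is
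\[
F(Z)=\max_{\theta\in\Theta}\ip Z{M_\theta}=\max_{\tau\in\cT}\|Q_\tau E\|_F .
\]
It is $1$-Lipschitz in $Z$, so $F(Z)-m$ is bounded in probability. Moreover, $0\le m\le A\sqrt p$ with $A=\sqrt{2k}$. By Lemma~\ref{lem:geometry}(a), the partition attaining $g_\star$ lies in $\cT$. Hence w.h.p.
\begin{equation}
F(Z)^2-\|Q_\tau E\|_F^2=g_\star-g(\tau)\qquad\text{for all }\tau\in\cT .
\label{eq:gap}
\end{equation}

For a set $\mathcal M$ of matrices, let $w(\mathcal M)=\E_G\sup_{M\in\mathcal M}\ip GM$ be its Gaussian width. We write $w(\cN_\delta(Z))$ for the width of the corresponding matrices $M_\theta$. We use two standard results, in which the constants are absolute \citep[Sections 7.4 and 8.5--8.6]{vershynin}.
\begin{itemize}
\item \emph{Sudakov's inequality.} The set $\mathcal M$ contains an $\varepsilon$-net, in Frobenius norm, of size at most $\exp(Cw(\mathcal M)^2/\varepsilon^2)$.
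\item \emph{Talagrand's comparison theorem.} If a process satisfies $\|X_M-X_{M'}\|_{\psi_2}\le\|M-M'\|_F$ on $\mathcal M$, then $\E\sup_{M,M'}|X_M-X_{M'}|\le Cw(\mathcal M)$.
\end{itemize}
The next lemma is a version of an observation in \citep{dez}.

\begin{lemma}
\label{lem:width}
For every fixed $\delta>0$, w.h.p.\ $w(\cN_\delta(Z))\le3\sqrt{A\delta p}$.
\end{lemma}

\begin{proof}
If $\delta\ge A$, use $w\le m$. Otherwise let $u=\sqrt{\delta/A}$ and $\Phi(Z)=\E_GF(\sqrt{1-u^2}\,Z+uG)$. This function is $1$-Lipschitz with mean $m$, so $\Phi(Z)-m$ is bounded in probability. Restricting the maximum to $\cN_\delta(Z)$, which is nonempty w.h.p., gives
\[
\Phi(Z)\ge(1-u^2)m-\delta\sqrt p+u\,w(\cN_\delta(Z)).
\]
Hence $w(\cN_\delta(Z))\le2\sqrt{A\delta p}+(\Phi(Z)-m)/u$.
\end{proof}

\begin{lemma}[Directions in sample space]
\label{lem:sample}
For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that, uniformly over unit vectors $a\in\R^n$, w.h.p.\ $\sup_{\theta\in\cN_\delta(Z)}\|Q_\theta a\|\le C\varepsilon$.
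\end{lemma}

\begin{proof}
Let $\cT_\delta$ be the set of $\tau\in\cT$ that occur in $\cN_\delta(Z)$. By \eqref{eq:gap}, w.h.p.\ they all satisfy $g(\tau)\ge g_\star-C\delta n$. So Lemma~\ref{lem:geometry}(c) applies to them for small $\delta$. For $\tau\in\cT_\delta$ put
\[
M_\tau=Q_\tau E\,\Sigma^{1/2}/\|Q_\tau E\|_F .
\]
This is the best matrix for the partition $\tau$, so $(Q_\tau,M_\tau)\in\cN_\delta(Z)$. Its rows in distinct cells of the same class are at least $c_1/\sqrt n$ apart, for a constant $c_1>0$.

\emph{Step 1: a small net.}
By Lemma~\ref{lem:width} and Sudakov's inequality, w.h.p.\ there is $\cT_0\subset\cT_\delta$ of size at most $\exp(C\delta n/\varepsilon^2)$ such that every $\tau\in\cT_\delta$ has some $\tau_0\in\cT_0$ with $\|M_\tau-M_{\tau_0}\|_F\le\varepsilon$.

Let $S$ be a cell of $\tau$, and let $x$ be the common row of $M_\tau$ on $S$. Let $S'$ be the set of points of the same class whose row in $M_{\tau_0}$ is at distance less than $c_1/(2\sqrt n)$ from $x$. Then $S'$ is a union of cells of $\tau_0$. On $S\triangle S'$, the rows of $M_\tau$ and $M_{\tau_0}$ differ by at least $c_1/(2\sqrt n)$, so $|S\triangle S'|\le C\varepsilon^2n$. Since $|S|\ge\beta n$, we obtain
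\begin{equation}
\|(\Id-P_{\tau_0})P_\tau\|_\op\le C\varepsilon .
\label{eq:net}
\end{equation}

\emph{Step 2: flattening $a$.}
Write $a=a'+a''$, where $a''$ keeps the coordinates with $|a_i|>1/(\varepsilon\sqrt n)$. There are at most $\varepsilon^2n$ of them, so $\|Q_\tau a''\|\le\|P_\tau a''\|\le\varepsilon/\sqrt\beta$ for all $\tau\in\cT$. Put $\bar a=(\Id-P_\star)a'$. Then $Q_\tau a'=P_\tau\bar a$, $\|\bar a\|\le1$ and $\|\bar a\|_\infty\le2/(\varepsilon\sqrt n)$. Also, $\bar a$ sums to zero on each class.

\emph{Step 3: permuting $a$.}
The law of $\cT_\delta$ is invariant under permutations of $[n]$ that preserve the classes. We may therefore replace $\bar a$ by its image $\tilde a$ under a uniform such permutation, independent of $Z$. For a fixed set $S$ inside a class, Hoeffding's inequality for sampling without replacement gives
\[
\Prb\Big(\Big|\sum_{i\in S}\tilde a_i\Big|>\varepsilon\sqrt{|S|}\Big)\le2\exp(-\varepsilon^4n/8).
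\]
If $\delta\le c\varepsilon^6$, a union bound shows that w.h.p.\ $\|P_{\tau_0}\tilde a\|\le\sqrt k\,\varepsilon$ for all $\tau_0\in\cT_0$. By \eqref{eq:net}, $\|P_\tau\tilde a\|\le C\varepsilon$ for all $\tau\in\cT_\delta$.
\end{proof}

\begin{lemma}[Directions in feature space]
\label{lem:feature}
If the absolute constant $c_0$ is small enough, the following holds for every fixed $\delta\in(0,1)$. Uniformly over unit vectors $b\in\R^d$, w.h.p.\ $\sup_{\theta\in\cN_\delta(Z)}\|M_\theta b\|\le C\sqrt\delta$.
\end{lemma}

\begin{proof}
We show that a near-optimizer aligned with $b$ would produce one aligned with a random direction, which Lemma~\ref{lem:width} forbids.

\emph{Step 1: rounding the spectrum.}
Let $\ell=\lceil1/\delta\rceil$. Round each eigenvalue of $\Sigma^{1/2}$ up to a positive multiple of $1/\ell$. This preserves Assumption~\ref{ass}. It changes each $M_\theta$ by a matrix of rank at most $k$ and Frobenius norm at most $\delta$. By \eqref{eq:rank}, it maps $\cN_\delta(Z)$ into the set $\cN_{C\delta}(Z)$ of the new problem, w.h.p. We may thus assume that $\Sigma$ has at most $\ell$ distinct eigenvalues, all at least $\ell^{-2}$, provided that our final constant does not depend on $\ell$.

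Let the columns of $O\in\R^{d\times j}$, with $j\le\ell$, be the normalized nonzero projections of $b$ onto the eigenspaces of $\Sigma$. Their span contains $b$ and is invariant under $\Sigma$. Within the span of the eigenvectors with eigenvalue at least $1-s$, let $V$ be the subspace orthogonal to the columns of $O$. It is invariant under $\Sigma$ and has dimension at least $\gamma p-\ell$. Let $O'$ be a uniformly random orthonormal $j$-frame in $V$, independent of $Z$.

\emph{Step 2: random directions.}
We claim that for every fixed $t>0$, w.h.p.
\begin{equation}
\sup_{\theta\in\cN_t(Z)}\|M_\theta O'\|_F^2\le C_1kAt/\gamma ,
\label{eq:frame}
\end{equation}
where $C_1$ is an absolute constant. In this step all constants are absolute.

For a standard Gaussian vector $\zeta\in\R^d$, the increments of $M\mapsto\|M\zeta\|$ have $\psi_2$-norm at most $C\|M-M'\|_F$. Talagrand's comparison theorem and Lemma~\ref{lem:width} give, w.h.p.\ over $Z$,
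\[
\E_\zeta\sup_{\theta\in\cN_t(Z)}\|M_\theta\zeta\|\le1+C\sqrt{Atp}.
\]
By (F2), the same bound holds for the projection of $\zeta$ onto $V$. The supremum is $1$-Lipschitz in $\zeta$. So a uniform unit vector $x\in V$ satisfies $\sup_{\theta\in\cN_t(Z)}\|M_\theta x\|\le C\sqrt{At/\gamma}$ w.h.p. Apply this to $x=O'y$ for each $y$ in a fixed $\frac12$-net of the unit sphere of $\R^j$. This bounds $\|M_\theta O'\|_\op$, and \eqref{eq:frame} follows because $M_\theta$ has rank at most $k$.

\emph{Step 3: exchanging $O$ and $O'$.}
Choose $(Q_\tau,M)\in\cN_\delta(Z)$ to maximize $h=\|MO\|_F$, as a function of $Z$ alone. Write $M=N\Sigma^{1/2}$. It suffices to bound $h$. Define
\[
R=\Id-(O-O')(O-O')^\top,\qquad Z'=ZR,\qquad M'=MR,\qquad N'=M'\Sigma^{-1/2}.
\]
The matrix $R$ is orthogonal and exchanges $O$ with $O'$. Hence $Z'$ is a standard Gaussian matrix independent of $O'$. Moreover, $\ip{Z'}{M'}=\ip ZM$ and $\|M'O'\|_F=h$.

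Since $O'$ is independent of $M$, both $\|MO'\|_F$ and $\|N\Sigma^{-1/2}O'\|_F$ tend to zero in probability. Up to an error that vanishes in probability in Frobenius norm,
\[
N'=N(\Id-OO^\top)+MO\,O'^\top\Sigma^{-1/2},
\]
and the inner product of these two terms also vanishes. The first has squared norm at most $1-\|NO\|_F^2\le1-h^2$. The second has squared norm at most $h^2/(1-s)$. As $s\le1/2$,
\[
\lambda:=\max(1,\|N'\|_F)\le1+sh^2+o_{\Prb}(1).
\]
The pair $(Q_\tau,M'/\lambda)$ belongs to $\Theta$, and $\ip{Z'}{M'/\lambda}\ge m-\delta\sqrt p-(\lambda-1)m$. So w.h.p.\ $\lambda\le2$ and this pair lies in $\cN_{2\delta+Ash^2}(Z')$.

Apply \eqref{eq:frame} to $Z'$ for the finitely many values $t=2\delta,4\delta,8\delta,\dots$, up to the first one above $2\delta+A$. Using the smallest of them that is at least $2\delta+Ash^2$, we get w.h.p.
\[
h^2/4\le2C_1kA\,(2\delta+Ash^2)/\gamma .
\]
Recall that $A^2=2k$ and $s=c_0\gamma/k^2$. If $c_0\le1/(32C_1)$, the term in $h^2$ on the right is at most $h^2/8$. Hence $h^2\le32C_1kA\delta/\gamma$.
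\end{proof}

Since $|v|_{\delta,Z}\le\|v\|$, the high-probability bounds in Lemmas~\ref{lem:sample} and~\ref{lem:feature} also hold in expectation, up to $o(1)$. Thus $\cH_0$ is negligible for the family of all problems \eqref{eq:theta} that satisfy Assumption~\ref{ass} with given $k,\nu,\gamma$.

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:predict}]
Fix a small $\varepsilon_1>0$. Take $\delta$ small, $\Delta_0$ large and $n$ large. By Lemmas~\ref{lem:noise}--\ref{lem:signal}, the following holds with probability at least $1-\varepsilon_1$. The partition $\sigma$ is $\varepsilon_1$-pure, it has $k$ cells of size at least $\beta n$, and there is $\bar\sigma\in\cT$ with
\[
\|P_\sigma-P_{\bar\sigma}\|_F^2\le\varepsilon_1,\qquad g(\bar\sigma)\ge g_\star-\varepsilon_1n .
\]
This proves the last assertion of the theorem. Outside this event, let $\bar\sigma$ be a fixed element of $\cT$. Then
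\begin{equation}
\E\|P_\sigma-P_{\bar\sigma}\|_F^2\le(1+2k)\varepsilon_1 .
\label{eq:close}
\end{equation}
If $k=K$, then $P_{\bar\sigma}=P_\star$, and \eqref{eq:predict} follows from \eqref{eq:close}.

If $k>K$, let $\hat\theta\in\Theta$ maximize $\ip Z{M_\theta}$ subject to $Q_\theta=P_{\bar\sigma}-P_\star$. By \eqref{eq:gap}, $\hat\theta\in\cN_{2\sqrt{\varepsilon_1}}(Z)$ with probability at least $1-\varepsilon_1-o(1)$. For small $\varepsilon_1$ and large $n$, Theorem~\ref{thm:general}(ii) gives
\[
\E\big\|\E[P_{\bar\sigma}\mid Z_I,I,\xi]-P_\star\big\|_F^2\le\varepsilon/4 .
\]
Conditional expectation is a contraction in $L^2$, and $X_I$ is a function of $(Z_I,I)$. So this bound and \eqref{eq:close} imply \eqref{eq:predict}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
In this proof, constants may also depend on $\rho$. Let $\sigma,\sigma'$ be the two clusterings, with cells $S_a$ and $S_b'$, and put $n_l=|T_l\cap J|$. W.h.p.\ $n_l\ge cn$ for every class $l$. Also w.h.p., each subsample satisfies Assumption~\ref{ass} with $\rho\nu/2$ in place of $\nu$ and the same $\gamma$. By Markov's inequality, outside a set of values of $I$ of probability $\sqrt\delta$, the first run is $\delta$-optimal with conditional probability at least $1-\sqrt\delta$. Given $I$, the set $J$ is a $\rho$-subsample of $I$.

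We can therefore apply Theorem~\ref{thm:predict} to $X_I$ with any accuracy $\varepsilon_1>0$, and likewise to $X_{I'}$. Write $x\approx x'$ if $(x-x')/n\to0$ in probability as $n\to\infty$ and then $\varepsilon_1\to0$, where $\delta\le\varepsilon_1$ and $\Delta_0$ are chosen accordingly.

Fix $b$ and $l$. Let $B=S_b'\cap T_l\cap J$ and $u=(\Id-P_\star)\one_B\in\R^I$, where $P_\star$ now acts on $\R^I$. Given $(X_J,I,J,\xi)$, the vector $u$ is independent of $\sigma$. Since $P_\star u=0$ and $\|u\|^2\le n$, inequality \eqref{eq:predict} gives $u^\top P_\sigma u\approx0$. Now $\ip{\one_{S_a}}u^2\le n\,u^\top P_\sigma u$, so $\ip{\one_{S_a}}u\approx0$. This means that
\begin{equation}
|S_a\cap S_b'\cap T_l|\approx\frac{|S_a\cap T_l|}{|I\cap T_l|}\;|S_b'\cap T_l\cap J|\qquad\text{for all }a,b,l .
\label{eq:indep}
\end{equation}

Let $l(a)$ and $l'(b)$ be the classes assigned to the cells by purity. Summing \eqref{eq:indep} over $b$ and $l$ gives
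\[
n_{a\cdot}\approx\frac{|S_a|}{|I\cap T_{l(a)}|}\,n_{l(a)} .
\]
Since the cells have size at least $\beta|I|$, we get $n_{a\cdot}\ge cn$ with probability tending to one, for a constant $c$ that does not depend on $\varepsilon_1$. By symmetry, the same holds for $n_{\cdot b}$. Purity and \eqref{eq:indep} now give
\begin{equation}
n_{ab}\approx\one\{l(a)=l'(b)\}\,\frac{n_{a\cdot}\,n_{\cdot b}}{n_{l(a)}},\qquad \sum_{a:\,l(a)=l}n_{a\cdot}\approx\sum_{b:\,l'(b)=l}n_{\cdot b}\approx n_l .
\label{eq:table}
\end{equation}
All denominators are of order $n$. Hence, up to errors that vanish in probability,
\[
\widehat K_k=\sum_{l=1}^K\ \sum_{a:\,l(a)=l}\ \sum_{b:\,l'(b)=l}\frac{n_{a\cdot}\,n_{\cdot b}}{n_l^2}=K .
\]

By \eqref{eq:table}, every class is assigned at least one cell in each run. If $k=K$, it is assigned exactly one. Matching cells by class then shows that $\Inst_k$ vanishes in probability. If $k>K$, there are $a\ne a'$ and $b$ with $l(a)=l(a')=l'(b)$. By \eqref{eq:table}, both $n_{ab}$ and $n_{a'b}$ are at least $c_\star n$, for a constant $c_\star>0$ that does not depend on $\varepsilon_1$. A permutation can match at most one of $a,a'$ to $b$, so $\Inst_k\ge c_\star$. Taking $\varepsilon_1$ small enough and $n$ large completes the proof.
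\end{proof}

\end{document}
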